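\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Hidden convexity in IMRT planning with dose--volume constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dose--volume constraints make fluence map optimization nonconvex, and planners must choose between convex surrogates and local methods.
We determine when this nonconvexity affects the optimal value in the ideal pencil-beam model.
If the gantry may use arcs, however short, we prove that every nonnegative mean-preserving spread of a deliverable dose is a limit of deliverable doses.
It follows that least-squares planning with dose--volume penalties has the same optimal value as an explicit convex program, for every anatomy and prescription.
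We also obtain a complete description of the achievable dose--volume histograms.
For parallel beams, we show that the convex program is always exact if and only if the set of admissible directions is nowhere porous, so no finite set of beams has this property.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A photon beam aimed at a tumor deposits dose along its entire path, so every radiotherapy plan irradiates healthy tissue.
Intensity-modulated radiation therapy (IMRT) controls this exposure by varying the fluence across beams from several angles.
Plans are judged largely by their {\it dose--volume histograms}, which record how much of each planning target volume (PTV) and organ-at-risk (OAR) receives each level of dose.
A basic question is which combinations of histograms can be delivered.

The question is difficult because an upper bound on a histogram is a nonconvex condition on the dose.
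We answer it for rotational therapy with ideal beams, where the answer turns out to be convex.
We first recall the beam model and the existing treatments of dose--volume constraints.

\subsection{The pencil-beam model}

Inverse planning began with a model in which the dose at a point is a weighted sum of the fluences of the rays through it \cite{brahme,cormack}.
The model is still used for structural questions, such as how many beams are needed \cite{bortfeld}.
It can include attenuation and beam divergence, but it omits lateral scatter.
Its essential restriction is that fluence is nonnegative, so one ray cannot cancel the dose of another.

\subsection{Convex and nonconvex treatments of dose--volume constraints}

Planning with dose--volume constraints is strongly NP-hard for general dose matrices \cite{tuncel} and can have several local minima \cite{deasy}.
Convex approaches replace the constraints with bounds on mean tail doses, also called conditional values-at-risk \cite{romeijn,fu}, or with bounds on generalized moments \cite{zinchenko}.
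Maass, Kim, and Aravkin \cite{maass} keep the nonconvex constraint set, penalize the squared distance to it, and prove convergence to a local minimizer.
They obtain lower objective values than a convex restriction does, but no bound on the distance to the global optimum.
Experiments suggest that local minima do little harm \cite{llacer}, and Craft \cite{craft} argues informally that the physics of beams can make the nonconvexity negligible.

On a nonatomic space, convexifying a histogram bound gives the corresponding family of mean-tail-dose bounds \cite{ryff,dentcheva}.
This does not settle the planning problem.
The usual proof rearranges values freely within the organ, whereas a beam that changes the dose at one point changes it along a whole ray, including the part inside the tumor.

\subsection{Contributions}

We show that nonnegative fluence can nevertheless reproduce any mean-preserving spread of the dose, chosen separately at each point, provided that every admissible angle belongs to an admissible arc.
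The continuum version of the model in \cite{maass} then has the same value as its convex relaxation.
We identify the exact condition on the set of angles under which this holds for parallel beams, and we bound from below the number of beams required.
These are limit theorems about ideal beams, and the plans that we construct are not intended for clinical delivery.

Section~\ref{sec:formulation} states the nonconvex and convex problems.
Section~\ref{sec:approach} describes the construction and gives the main theorems.
Section~\ref{sec:results} applies them to histograms, local minima, and discretized problems, and Section~\ref{sec:conclusion} lists open questions.

\section{Problem Formulation}
\label{sec:formulation}

The body is a compact set $X\subset\R^m$, $m\geq2$, with nonempty interior.
The admissible gantry angles form a nonempty bounded set $\Theta\subset\R$.
Let $X'\supset X$ and $\Theta'\supset\overline\Theta$ be open sets.
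The beam geometry is given by a $C^2$ map $\Phi:X'\times\Theta'\to\R^{m-1}$, where $\Phi(z,\theta)$ labels the ray through $z$ at angle $\theta$.
A continuous function $a:X'\times\Theta'\to(0,\infty)$ converts fluence to dose, and $\bar a$ denotes its maximum on $X\times\overline\Theta$.

We assume that parallax determines depth along a ray.
Precisely, with $t=\partial_\theta\Phi_1$, we require for each $\theta\in\Theta'$ that
\begin{equation}
    \label{eq:geometry}
    \chi_\theta(z):=\big(\Phi(z,\theta),t(z,\theta)\big)\quad\text{is a $C^1$ diffeomorphism of $X'$ onto an open subset of $\R^m$.}
\end{equation}
For {\it parallel beams}, $\Phi=(z_1\cos\theta+z_2\sin\theta,z_3,\dots,z_m)$ and $\chi_\theta$ is an isometry.
For a point source on a circle of radius $R$ around the body, this vector is divided by $r=R-z_1\sin\theta+z_2\cos\theta$.
Then $t=1+\Phi_1^2-R/r$, and \eqref{eq:geometry} holds again.

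A {\it plan} $x$ is a finite list of angles $\theta_b\in\Theta$ with nonnegative, continuous, compactly supported fluence profiles $x_b$ on $\R^{m-1}$.
Its dose and total fluence are
\begin{equation}
    Ax(z)=\sum_b a(z,\theta_b)\,x_b\big(\Phi(z,\theta_b)\big),\qquad \|x\|_1=\sum_b\int x_b .
\end{equation}
The doses of plans form a convex cone, whose closure in $L^2(X)$ we denote by $\mathcal D$.

A {\it prescription} specifies finitely many disjoint measurable subsets of $X$ with positive volume.
These are the PTVs $S_i$, $i\in\mathcal I$, with bounded measurable target doses $d_i$, and the OARs $S_j$, $j\in\mathcal J$, with bounded nonincreasing reference curves $D_j:(0,1)\to[0,\infty)$.
Each structure has a weight $\alpha_i>0$ or $\alpha_j>0$.
We write $\|\cdot\|_S$ for the $L^2$ norm with respect to normalized volume on $S$.
For a function $y$ on $S$, its nonincreasing rearrangement $y^*(v)$ is the dose at relative volume $v$.
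The dose--volume constraints on OAR $j$ define the set
\begin{equation}
    \Omega_j=\{y\in L^2(S_j)\,:\,y^*\leq D_j\ \text{a.e.}\}.
\end{equation}
A finite list of upper dose--volume constraints together with a maximum dose corresponds to a step function $D_j$.
The planning problem is
\begin{equation}
    (\mathcal P)\qquad \inf_x F(Ax),\qquad
    F(u):=\sum_{i\in\mathcal I}\frac{\alpha_i}{2}\|u-d_i\|_{S_i}^2+\sum_{j\in\mathcal J}\frac{\alpha_j}{2}\min_{y_j\in\Omega_j}\|u-y_j\|_{S_j}^2 .
\end{equation}
This is the model of \cite{maass} with multiple upper constraints per organ.
We have replaced voxel averages with integrals and set the small regularization parameter to zero.

\subsection{Convex formulation}

Integrating the constraint $y^*\leq D_j$ gives the larger set
\begin{equation}
    \Omega_j^c=\left\{y\in L^2(S_j)\,:\,\int_0^v y^*\leq\int_0^v D_j\ \text{ for all } v\in[0,1]\right\}.
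\end{equation}
It is closed and convex, because $\int_0^vy^*$ is the supremum of $|S_j|^{-1}\int_Ey$ over sets $E$ of relative volume $v$.
Let $F^c$ be the objective $F$ with $\Omega_j^c$ in place of $\Omega_j$, and consider
\begin{equation}
    (\mathcal C)\qquad \inf_x F^c(Ax).
\end{equation}
Conservative convex approximations bound the mean tail dose by the dose level $D_j(v)$.
Problem $(\mathcal C)$ bounds it by the mean tail dose of the reference curve, so it is a relaxation and $\inf(\mathcal C)\leq\inf(\mathcal P)$.

\section{Convexification Approach}
\label{sec:approach}

To close the gap, we must make the dose heterogeneous in an OAR while preserving it elsewhere.
Our basic step replaces part of each beam by a random collection of thin fans, each focused at a chosen depth.
A fan with waist $h$ has relative intensity about $h/\max\{h,|t|\}$ at distance $|t|$ from its focus.
Since $\int dt/|t|$ diverges, the step adds variance of order $h\log(1/h)$ where the foci lie, and only $O(h)$ away from them.
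Repeating it at ever finer scales makes the dose at each point follow a driftless diffusion whose rate we control.
Stopping this diffusion at suitable levels produces any distribution with the correct mean.

A fan needs many nearly equally spaced angles, which leads to the following condition.

\begin{definition}[Nowhere Porous Set]
    A subset of $\R$ is porous with constant $c\in(0,1)$ if every bounded interval $J$ contains an open interval of length $c|J|$ that misses the set.
    We call $\Theta$ nowhere porous if $\Theta\cap J$ is not porous for any open interval $J$ that meets $\Theta$.
\end{definition}

Unions of nondegenerate intervals are nowhere porous, as are their dense subsets.
Sets with an isolated point are not, and neither is the middle-thirds Cantor set.

We describe limits of rapidly varying doses by Young measures.
A function $\psi(z,s)$ is {\it Carath\'eodory} if it is measurable in $z$ and continuous in $s$.

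\begin{definition}[Attainable Dose Law]
    A dose law is a measurable family $\mu=(\mu_z)_{z\in X}$ of probability measures on $[0,\infty)$.
    Its mean is the function $z\mapsto\int s\,\mu_z(ds)$, and we write $\langle\mu,\psi\rangle=\int_X\int\psi(z,s)\,\mu_z(ds)\,dz$.
    If $\langle\mu,s^q\rangle<\infty$, we say that plans $x^n$ attain $\mu$ in order $q$ when
    \begin{equation}
        \int_X\psi\big(z,Ax^n(z)\big)\,dz\to\langle\mu,\psi\rangle
    \end{equation}
    for every Carath\'eodory function with $|\psi(z,s)|\leq C(1+s^q)$.
\end{definition}

In particular, $Ax^n\to Ax$ in $L^q$ on any region where $\mu_z=\delta_{Ax(z)}$.
Our main results follow, and their proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}
    \label{thm:realize}
    Let $\Theta$ be nowhere porous, let $x$ be a plan, and let $1\leq q<\infty$.
    Every dose law $\mu$ with mean $Ax$ and $\langle\mu,s^q\rangle<\infty$ is attained in order $q$ by plans with $\limsup_n\|x^n\|_1\leq\|x\|_1$.
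    Furthermore, a dose law with $\langle\mu,s^2\rangle<\infty$ is attainable in order $2$ if and only if its mean lies in $\mathcal D$.
\end{theorem}

The theorem also applies to the intersection of $\Theta$ with any open neighborhood of the angles of $x$.
Thus an arbitrarily small gantry motion about the original angles suffices, with no additional total fluence in the limit.

\begin{theorem}
    \label{thm:exact}
    If $\Theta$ is nowhere porous, then $\inf(\mathcal P)=\inf(\mathcal C)$ for every prescription.
\end{theorem}

For parallel beams the condition is also necessary.
Opposed parallel beams use the same rays, so we require that each direction be listed only once.

\begin{theorem}
    \label{thm:converse}
    Consider parallel beams, and suppose that no two points of $\overline\Theta$ differ by a nonzero multiple of $\pi$.
    Then $\inf(\mathcal P)=\inf(\mathcal C)$ for every prescription if and only if $\Theta$ is nowhere porous.
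\end{theorem}

\subsection{Simple example}
\label{sec:example}

Consider parallel beams with $0\in\Theta$, and suppose that $X$ contains the cube $X_1=[-6,6]^m$.
Fix $\omega\in(0,1]$ and let $T=X_1\cap\{|z_1|\leq\omega\}$ be a channel in the direction of the beam at angle $0$.
The PTV is its middle third, $S_1=T\cap\{|z_2|\leq2\}$.
The OARs are the rest of the channel, $S_2=T\setminus S_1$, and the surrounding tissue, $S_3=X_1\setminus T$.
For $p\in(0,1)$, we use unit weights and
\begin{equation}
    \label{eq:phantom}
    d_1=a(\cdot,0),\qquad D_2=(\bar a/p)\,\mathbf 1_{(0,p]},\qquad D_3=0 .
\end{equation}
Only a fraction $p$ of the entrance and exit channel may be irradiated.
The open field $a(\cdot,0)\mathbf 1_{\{|z_1|\leq\omega\}}$ belongs to $\mathcal D$ and has $F^c=0$, so $\inf(\mathcal C)=0$.

If $a\equiv1$ and $\Theta=\{0\}$, then $S_1$ and $S_2$ have the same histogram.
The best choice is dose $1$ on a fraction $p$ and dose $1/2$ on the remainder, which gives $\inf(\mathcal P)=(1-p)/4$.
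If $\Theta$ is any nondegenerate interval containing $0$, then $\inf(\mathcal P)=0$ by Theorem~\ref{thm:exact}.
Approaching this value takes many beams, however their angles and profiles are chosen.

\begin{theorem}
    \label{thm:beams}
    For prescription \eqref{eq:phantom}, there are constants $c_0,\epsilon_0>0$, independent of $p$, such that every plan with $B$ angles and $F(Ax)\leq\epsilon_0$ satisfies $1+\log B\geq c_0/p$.
\end{theorem}

\section{Consequences for Treatment Planning}
\label{sec:results}

In this section $\Theta$ is nowhere porous.
The proofs are in Appendix~\ref{sec:proofs2}.

\subsection{Multiple PTVs and OARs}

Let $S_1,\dots,S_k$ be structures of positive volume that partition $X$.
We identify the histogram $H_j(u)$ with the distribution of $u$ under normalized volume on $S_j$.
Histograms are compared in the Wasserstein distance $W_2$, which is the $L^2$ distance between their dose-at-volume curves.

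\begin{corollary}
    \label{cor:dvh}
    A tuple $(\eta_1,\dots,\eta_k)$ of distributions on $[0,\infty)$ with finite second moments is a $W_2$ limit of the histograms of plans if and only if some $u\in\mathcal D$ satisfies
    \begin{equation}
        \label{eq:order}
        \frac1{|S_j|}\int_{S_j}(u-c)_+\,dz\leq\int(s-c)_+\,\eta_j(ds)\quad\text{for all } j \text{ and all } c\geq0,
    \end{equation}
    with equality at $c=0$.
\end{corollary}

Condition \eqref{eq:order} is jointly convex in $(u,\eta_1,\dots,\eta_k)$.
Both upper and lower dose--volume constraints are linear in $\eta_j$.
Any combination of them on the limiting histograms is therefore a convex feasibility problem.

\subsection{Local minima}

\begin{corollary}
    \label{cor:local}
    Every local minimizer of $F$ on $\mathcal D$, in the $L^2$ topology on doses, is a global minimizer.
\end{corollary}

This is consistent with the examples of local minima in \cite{deasy,maass}, since the improving perturbations use finer beamlets and additional angles.

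\subsection{Discretized problems}

Let $\mathcal D_n\subset\mathcal D$ be the cones generated by finite grids of angles and beamlets.
Suppose that $\dist(Ax,\mathcal D_n)\to0$ for every plan $x$.
Since $F$ and $F^c$ are continuous on $L^2(X)$, Theorem~\ref{thm:exact} gives
\begin{equation}
    \inf_{\mathcal D_n}F-\inf_{\mathcal D_n}F^c\to0 .
\end{equation}
The convex program thus gives a lower bound on the global optimum that becomes exact under refinement.

\subsection{Comparisons with other results}

The closest geometric results that we know are those of Davies \cite{davies} on covering sets by lines and of Falconer \cite{falconer} on sets with prescribed projections.
They control which points are covered by a family of lines.
Theorem~\ref{thm:realize} controls the full distribution of the weighted multiplicity, with convergence of moments, so excess dose cannot be hidden in a set of small volume.
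The conditions on directions also differ.
Middle-thirds Cantor directions admit Kakeya sets \cite{bateman}, but Theorem~\ref{thm:converse} shows that they leave a relaxation gap.

Several of our tools are classical.
The logarithmic gain of a fan is the one in the planar Kakeya estimate of C\'ordoba \cite{cordoba}, and Theorem~\ref{thm:beams} rests on a variant of the logarithmic bound of Katz \cite{katz}.
The limiting process is Feller's branching diffusion \cite{feller}.
Building a distribution from successive two-point splittings is the method of Chacon and Walsh \cite{chacon}.

\section{Conclusions and Future Research}
\label{sec:conclusion}

For ideal beams on arcs, the achievable histograms are described by convex inequalities, and dose--volume penalties can be replaced by mean-tail-dose penalties without changing the optimal value.
For parallel beams, porosity of the directions is the only obstruction.
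In particular, a gap remains for some prescription with any fixed finite set of parallel beams, even at unlimited beamlet resolution.

Two questions remain open.
Our convergence is in $L^q$ for finite $q$, so it covers maximum doses imposed through penalties, as in \cite{maass}, but not hard pointwise bounds.
We also have no useful upper bound on the resolution required.
Scatter limits the resolution of real beams, and Theorem~\ref{thm:beams} indicates that the gap can close slowly.
Measuring it on clinical data is a natural next step.

\begin{thebibliography}{99}
\bibitem{brahme} A.~Brahme, J.-E.~Roos, and I.~Lax. Solution of an integral equation encountered in rotation therapy. {\it Phys. Med. Biol.}, 27, 1982.
\bibitem{cormack} A.~M.~Cormack. A problem in rotation therapy with X rays. {\it Int. J. Radiat. Oncol. Biol. Phys.}, 13, 1987.
\bibitem{bortfeld} T.~Bortfeld. The number of beams in IMRT: theoretical investigations and implications for single-arc IMRT. arXiv:0909.3332, 2009.
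\bibitem{tuncel} A.~T.~Tuncel, F.~Preciado, R.~L.~Rardin, M.~Langer, and J.-P.~P.~Richard. Strong valid inequalities for fluence map optimization problem under dose-volume restrictions. {\it Ann. Oper. Res.}, 196, 2012.
\bibitem{deasy} J.~O.~Deasy. Multiple local minima in radiotherapy optimization problems with dose--volume constraints. {\it Med. Phys.}, 24, 1997.
\bibitem{romeijn} H.~E.~Romeijn, R.~K.~Ahuja, J.~F.~Dempsey, and A.~Kumar. A new linear programming approach to radiation therapy treatment planning problems. {\it Oper. Res.}, 54, 2006.
\bibitem{fu} A.~Fu, B.~Ungun, L.~Xing, and S.~Boyd. A convex optimization approach to radiation treatment planning with dose constraints. {\it Optim. Eng.}, 20, 2019.
\bibitem{zinchenko} Y.~Zinchenko, T.~Craig, H.~Keller, T.~Terlaky, and M.~Sharpe. Controlling the dose distribution with gEUD-type constraints within the convex radiotherapy optimization framework. {\it Phys. Med. Biol.}, 53, 2008.
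\bibitem{maass} K.~Maass, M.~Kim, and A.~Aravkin. A nonconvex optimization approach to IMRT planning with dose--volume constraints. arXiv:1907.10712, 2019.
\bibitem{llacer} J.~Llacer, J.~O.~Deasy, T.~R.~Bortfeld, T.~D.~Solberg, and C.~Promberger. Absence of multiple local minima effects in intensity modulated optimization with dose--volume constraints. {\it Phys. Med. Biol.}, 48, 2003.
\bibitem{craft} D.~Craft. Multi-criteria optimization methods in radiation therapy planning: a review of technologies and directions. arXiv:1305.1546, 2013.
\bibitem{ryff} J.~V.~Ryff. Orbits of $L^1$-functions under doubly stochastic transformations. {\it Trans. Amer. Math. Soc.}, 117, 1965.
\bibitem{dentcheva} D.~Dentcheva and A.~Ruszczy\'nski. Semi-infinite probabilistic optimization: first-order stochastic dominance constraints. {\it Optimization}, 53, 2004.
\bibitem{davies} R.~O.~Davies. On accessibility of plane sets and differentiation of functions of two real variables. {\it Proc. Cambridge Philos. Soc.}, 48, 1952.
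\bibitem{falconer} K.~J.~Falconer. Sets with prescribed projections and Nikodym sets. {\it Proc. London Math. Soc.}, 53, 1986.
\bibitem{bateman} M.~Bateman and N.~H.~Katz. Kakeya sets in Cantor directions. {\it Math. Res. Lett.}, 15, 2008.
\bibitem{cordoba} A.~C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. {\it Amer. J. Math.}, 99, 1977.
\bibitem{katz} N.~H.~Katz. Maximal operators over arbitrary sets of directions. {\it Duke Math. J.}, 97, 1999.
\bibitem{feller} W.~Feller. Diffusion processes in genetics. In {\it Proc. Second Berkeley Symp. Math. Statist. Probab.}, 1951.
\bibitem{chacon} R.~V.~Chacon and J.~B.~Walsh. One-dimensional potential embedding. In {\it S\'eminaire de Probabilit\'es X}. Springer, 1976.
\bibitem{valadier} M.~Valadier. Young measures. In {\it Methods of Nonconvex Analysis}, Lecture Notes in Math. 1446. Springer, 1990.
\bibitem{strassen} V.~Strassen. The existence of probability measures with given marginals. {\it Ann. Math. Statist.}, 36, 1965.
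\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:approach}}
\label{sec:proofs}

Theorems~\ref{thm:realize} and~\ref{thm:exact} follow from three lemmas, in which $\Theta$ is nowhere porous.
We work with dose laws $\nu$ such that $\langle\nu,s^k\rangle<\infty$ for all $k$, and write $M_k^\nu(z)=\int s^k\nu_z(ds)$.
Convergence means convergence of $\langle\nu,\psi\rangle$ for all continuous $\psi$ of polynomial growth in $s$.
We use the following standard facts, which come from the theory of Young measures \cite{valadier} and uniform integrability.
\begin{enumerate}
    \item This convergence is metrizable and is determined by countably many $\psi$.
    \item A sequence along which each $\langle\nu,s^k\rangle$ is bounded has a convergent subsequence.
    \item Weak convergence of $\nu_z(ds)\,dz$ together with convergence of $\langle\nu,s^q\rangle$ implies convergence for all Carath\'eodory $\psi$ with $|\psi|\leq C(1+s^q)$.
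\end{enumerate}
Fix $\Lambda>0$, and let $\mathcal Y$ be the closure of the set of laws $\delta_{Ax}=(\delta_{Ax(z)})_{z\in X}$ with $\|x\|_1<\Lambda$.
We begin with one focusing step.
It is essential that its error does not depend on the plan.

\begin{lemma}
    \label{lem:step}
    Let $g\geq0$ be continuous on $X$.
    For $0<h<1$ there are numbers $\tau_h>0$ and $\gamma_k(h)\geq0$, all tending to zero as $h\to0$, with the following property.
    For every plan with $\|x\|_1<\Lambda$ and dose $u=Ax$, some $\nu\in\mathcal Y$ satisfies, for all $k\geq1$ and almost all $z$,
    \begin{equation}
        \label{eq:step}
        \left|M_k^\nu-u^k-\tau_h\,g\,k(k-1)u^{k-1}\right|\leq\tau_h\gamma_k(h)(1+u^k).
    \end{equation}
\end{lemma}

\begin{proof}
    \textbf{Step 1: Quantities independent of the plan.}
    Extend $g$ to a nonnegative continuous function with compact support in $X'$.
    For $(\xi,\sigma)\in\R^{m-1}\times\R$, set
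    \[
        \rho_\theta(\xi,\sigma)=c\,g(z)/a(z,\theta)\quad\text{if }(\xi,\sigma)=\chi_\theta(z),
    \]
    and set $\rho_\theta=0$ off the image of $\chi_\theta$.
    By \eqref{eq:geometry}, the map $(\theta,z)\mapsto(\theta,\chi_\theta(z))$ is a diffeomorphism onto an open set.
    Hence $\rho$ is continuous with compact support on $\overline\Theta\times\R^m$.
    Choose $c>0$ so that $\int\rho_\theta(\xi,\sigma)\,d\sigma\leq1$ for all $\theta\in\overline\Theta$ and all $\xi$.

    Let $\varphi(y)=(1-|y|)_+$, and let $K_{h,t}$ be the density of $hY_1+tY_2$, where $Y_1,Y_2$ are independent with density $\varphi$.
    It is bounded by $1/\max\{h,|t|\}$ and supported on an interval of length $2(h+|t|)$.
    Therefore
    \begin{equation}
        \label{eq:kernel}
        \|K_{h,t}\|_k^k\leq\max\{h,|t|\}^{1-k},\qquad \|K_{h,t}\|_2^2\geq\frac1{2(h+|t|)},
    \end{equation}
    and $L_h:=\int_{-1}^1\|K_{h,t}\|_2^2\,dt$ lies between $\log(1/h)$ and $2+2\log(1/h)$.
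    For fixed $\delta>0$ we have $\|K_{h,t}\|_2^2\leq1/\delta$ when $|t|\geq\delta$, while $L_h\to\infty$.
    Uniform continuity of $\rho$ now gives
    \begin{equation}
        \label{eq:identity}
        \frac1{L_h}\int\rho_\theta(\xi,\sigma)\,\|K_{h,t-\sigma}\|_2^2\,d\sigma\to\rho_\theta(\xi,t)\quad\text{as }h\to0,\text{ uniformly in }(\theta,\xi,t).
    \end{equation}
    Put $c_k=(\int\varphi^k)^{m-2}$ and $\tau_h=c\,c_2hL_h/2$.
    Then $\tau_h\to0$ and $h=o(\tau_h)$.

    \textbf{Step 2: Random plans.}
    Fix $h$ and $x$, and consider one beam $(\theta_b,x_b)$.
    For $n\geq4$, the set $\Theta\cap(\theta_b-1/n,\theta_b+1/n)$ is not porous.
    So it meets every open subinterval of relative length $1/n$ of some interval $[\vartheta_n-\epsilon_n,\vartheta_n+\epsilon_n]$.
    Considering the first and last such subintervals shows that $\epsilon_n\to0$ and $\vartheta_n\to\theta_b$.
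    Choose a step function $\hat\theta_n:[-1,1]\to\Theta$ with
    \[
        |\hat\theta_n(\beta)-\vartheta_n-\epsilon_n\beta|\leq2\epsilon_n/n .
    \]
    The {\it fan focused at $(\xi,\sigma)$} assigns to the angle $\hat\theta_n(\beta)$ the profile
    \[
        \zeta\mapsto\varphi\left(\frac{\zeta_1-\xi_1-\epsilon_n\beta\sigma}{\epsilon_nh}\right)\prod_{i=2}^{m-1}\varphi\left(\frac{\zeta_i-\xi_i}{\sqrt{\epsilon_n}}\right),
    \]
    integrated against $\varphi(\beta)\,d\beta$.
    Since $\hat\theta_n$ takes finitely many values, the fan is a plan.
    Its total fluence is $w_n=h\epsilon_n^{m/2}$, and its dose $f_{\xi,\sigma}$ is at most $\bar a$.

    Replace the profile $x_b(\xi)$ by $x_b(\xi)\big(1-\int\rho_{\theta_b}(\xi,\sigma)\,d\sigma\big)$.
    Then add a fan at each point of a Poisson process with the finite intensity
    \[
        w_n^{-1}x_b(\xi)\rho_{\theta_b}(\xi,\sigma)\,d\xi\,d\sigma .
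    \]
    Doing this independently for all beams gives a random plan $x^n$, with dose $u_n$.
    Its total fluence has mean $\|x\|_1$ and variance tending to zero.

    \textbf{Step 3: The limit $n\to\infty$.}
    Fix $z\in X$, and write $a,\Phi,t$ for the values at $(z,\theta_b)$.
    Substitute
    \[
        \xi=\Phi(z,\vartheta_n)-(\epsilon_ny_1,\sqrt{\epsilon_n}y_2,\dots,\sqrt{\epsilon_n}y_{m-1}),
    \]
    so that $w_n^{-1}d\xi=h^{-1}dy$.
    Taylor expansion in the angle gives, uniformly for $z\in X$ and bounded $\sigma$,
    \[
        f_{\xi,\sigma}(z)\to a\int\varphi(\beta)\varphi\left(\frac{y_1+\beta(t-\sigma)}h\right)d\beta\ \prod_{i=2}^{m-1}\varphi(y_i)
        =a\,h\,K_{h,t-\sigma}(y_1)\prod_{i=2}^{m-1}\varphi(y_i).
    \]
    These functions all vanish outside a fixed bounded set of $y$.
    The logarithm of the moment generating function of a Poisson sum is the integral of $e^{\lambda f}-1$ against the intensity.
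    It follows that $\E e^{\lambda u_n(z)}$ converges for each real $\lambda$ and is bounded uniformly in $z$ and large $n$.
    So $u_n(z)$ converges in distribution to a law $\nu_z$.
    Its mean is $u(z)$, and its cumulants for $k\geq2$ are
    \begin{equation}
        \label{eq:cumulant}
        \kappa_k(z)=\sum_b a^kx_b(\Phi)\,c_kh^{k-1}\int\rho_{\theta_b}(\Phi,\sigma)\,\|K_{h,t-\sigma}\|_k^k\,d\sigma .
    \end{equation}
    For continuous $\psi$ of polynomial growth, we obtain $\E\int_X\psi(z,u_n(z))\,dz\to\langle\nu,\psi\rangle$.

    By \eqref{eq:geometry}, almost every pair $(z,z')$ has $\Phi_1(z,\theta_b)\neq\Phi_1(z',\theta_b)$ for all $b$.
    For such a pair and large $n$, no fan can reach both points, so $u_n(z)$ and $u_n(z')$ are independent.
    By dominated convergence, the variance of $\int_X\psi(z,u_n(z))\,dz$ tends to zero.
    Along a subsequence, we therefore have $\delta_{u_n}\to\nu$ and $\|x^n\|_1\to\|x\|_1$ almost surely.
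    Thus $\nu\in\mathcal Y$.

    \textbf{Step 4: Moments.}
    Insert \eqref{eq:kernel} and \eqref{eq:identity} into \eqref{eq:cumulant}.
    For $k\geq3$ we have $h^{k-1}\int_\R\max\{h,|t|\}^{1-k}dt\leq4h$, and so
    \[
        \kappa_1=u,\qquad\kappa_2=2\tau_h\big(g+o(1)\big)u,\qquad0\leq\kappa_k\leq C_khu=o(\tau_h)u\quad(k\geq3).
    \]
    The errors are uniform in $z$ and in the plan, because each beam contributes an error proportional to its own dose.
    The $k$th moment is the sum, over partitions of $\{1,\dots,k\}$, of the products of the cumulants of the block sizes.
    The partition into singletons gives $u^k$.
    Those with one pair and otherwise singletons give $\binom k2\kappa_2u^{k-2}$.
    All others give $o(\tau_h)(1+u^k)$, which proves \eqref{eq:step}.
\end{proof}

Next we iterate this step.
For $g>0$ and $s\geq0$, let $Q_g(s,\cdot)$ be the law of a sum of a Poisson$(s/g)$ number of independent exponential variables with mean $g$.
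Let $Q_0(s,\cdot)=\delta_s$.
The moment generating function is $\exp(s\lambda/(1-g\lambda))$ for small $\lambda$, and the cumulants are $k!\,s\,g^{k-1}$.
The moments $m_k(g,s)$ are polynomials and determine the law.
Hence integrals of continuous functions of polynomial growth depend continuously on $(g,s)$.
The generating function is annihilated by $\partial_g-\lambda^2\partial_\lambda$, which gives
\begin{equation}
    \label{eq:ode}
    \partial_gm_k=k(k-1)m_{k-1},\qquad m_k(0,s)=s^k .
\end{equation}

\begin{lemma}
    \label{lem:diffusion}
    Let $G(z,s)\geq0$ be a bounded Carath\'eodory function.
    If $\nu\in\mathcal Y$, then the law $(\nu Q_G)_z:=\int Q_{G(z,s)}(s,\cdot)\,\nu_z(ds)$ belongs to $\mathcal Y$.
\end{lemma}

\begin{proof}
    Fix a continuous $g\geq0$ on $X$ and $h\in(0,1)$.
    Given $\nu=\lim\delta_{u_n}\in\mathcal Y$, apply Lemma~\ref{lem:step} to each $u_n$.
    The resulting laws have bounded moments, so a subsequence converges to some $\nu'\in\mathcal Y$.
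    Integrate the two inequalities in \eqref{eq:step} against nonnegative continuous functions of $z$ and pass to the limit.
    This gives
    \begin{equation}
        \label{eq:euler}
        \left|M_k^{\nu'}-M_k^\nu-\tau_h\,g\,k(k-1)M_{k-1}^\nu\right|\leq\tau_h\gamma_k(h)(1+M_k^\nu)\quad\text{a.e.}
    \end{equation}

    Start from $\delta_u$, where $u=Ax$ and $\|x\|_1<\Lambda$, and take $\lfloor1/\tau_h\rfloor$ such steps.
    Inequality \eqref{eq:euler} is a perturbed Euler scheme for the triangular system \eqref{eq:ode}.
    Since $M_0=1$, induction on $k$ and the discrete Gr\"onwall inequality bound $M_k$ uniformly in $z$, the step number, and small $h$.
    The accumulated error in \eqref{eq:euler} is therefore $O(\gamma_k(h))$.
    A second induction on $k$ shows that after $i$ steps, $M_k(z)=m_k(i\tau_hg(z),u(z))+o(1)$ uniformly.
    A subsequential limit as $h\to0$ lies in $\mathcal Y$ and has moments $m_k(g(z),u(z))$ almost everywhere.
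    It must be the law $z\mapsto Q_{g(z)}(u(z),\cdot)$.

    The same law lies in $\mathcal Y$ when $g$ is only bounded and measurable, by bounded almost-everywhere approximation with continuous functions.
    Taking $g(z)=G(z,u(z))$ proves the lemma for $\nu=\delta_u$.
    Finally, $\nu\mapsto\nu Q_G$ is continuous, because $\int\psi(z,s')\,Q_{G(z,s)}(s,ds')$ is Carath\'eodory with polynomial growth whenever $\psi$ is.
    The lemma follows for all $\nu\in\mathcal Y$.
\end{proof}

\begin{lemma}
    \label{lem:split}
    Let $0\leq l\leq r$ be bounded measurable functions on $X$, and let $\nu\in\mathcal Y$.
    In each $\nu_z$, replace every value $s\in(l(z),r(z))$ by the distribution on $\{l(z),r(z)\}$ with mean $s$, and leave the other values unchanged.
    The resulting law belongs to $\mathcal Y$.
\end{lemma}

\begin{proof}
    For $0<\delta\leq1$, let $G(z,s)=\delta\,(s-l(z))_+(r(z)-s)_+$.
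    By Lemma~\ref{lem:diffusion}, every iterate $\nu Q_G^n$ lies in $\mathcal Y$.
    Fix $z$, and let $U_n$ be the corresponding Markov chain started at $s$.
    It is a nonnegative martingale that stops on leaving $(l,r)$, so we may assume $l<s<r$.
    Its increments $\Delta_i=U_{i+1}-U_i$ satisfy
    \[
        \E[\Delta_i^2\mid U_i]=2U_iG(z,U_i),\qquad \E[\Delta_i^k\mid U_i]\leq C_k\delta\,\E[\Delta_i^2\mid U_i]\quad\text{for even }k\geq4 .
    \]
    The second bound holds because every term in the cumulant expansion of this central moment contains the factor $U_iG^2$.
    The constants depend only on $k$ and $\sup r$.

    Let $V_n=\sum_{i<n}\E\Delta_i^2$.
    Since $\dist(U_n,[l,r])\leq\max_{i<n}|\Delta_i|$, we have
    \[
        V_n\leq\E U_n^2\leq2r^2+2(C_4\delta V_n)^{1/2}.
    \]
    Thus $V_n$ is uniformly bounded, and $\E\sup_i|\Delta_i|^k\leq C_k'\delta$ for even $k\geq4$.
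    The martingale is bounded in every $L^k$, so it converges almost surely and in every $L^k$ to a limit $U_\infty$ with mean $s$.
    Since $\sum_iU_iG(z,U_i)<\infty$ almost surely, $U_\infty\notin(l,r)$.
    Therefore $\E\dist(U_\infty,\{l,r\})^k\leq C_k'\delta$.
    As $\delta\to0$, the law of $U_\infty$ converges with all moments to the distribution on $\{l,r\}$ with mean $s$.
    The bounds are uniform in $z$ and $s$, so we may let $n\to\infty$ and then $\delta\to0$ in $\langle\nu Q_G^n,\psi\rangle$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
    Let $u=Ax$ and $\Lambda>\|x\|_1$.
    For $n$ a power of two, let $s_i(z)$ be the average of the nondecreasing quantile function of $\mu_z$ over $((i-1)/n,i/n)$.
    These functions are measurable, and $0\leq s_1\leq\dots\leq s_n\leq nu$.
    Let $\bar s_i$ be the average of $s_i,\dots,s_n$, and define
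    \[
        \nu^i=\frac1n\sum_{j<i}\delta_{s_j}+\frac{n-i+1}n\,\delta_{\bar s_i},\qquad i=1,\dots,n .
    \]
    Then $\nu^1=\delta_u$, and Lemma~\ref{lem:split} with $(l,r)=(s_i,\bar s_{i+1})$ transforms $\nu^i$ into $\nu^{i+1}$.
    Hence $\frac1n\sum_j\delta_{s_j}\in\mathcal Y$.
    As $n\to\infty$, the dyadic averages of the quantile function converge to it in $L^q(X\times(0,1))$.
    So these laws converge to $\mu$ weakly and in $q$th moment.
    A diagonal argument with $\Lambda\downarrow\|x\|_1$ proves the first assertion.

    If plans $x^n$ attain $\mu$ in order $2$, then $Ax^n$ converges weakly in $L^2$ to the mean of $\mu$.
    This mean lies in $\mathcal D$, which is closed and convex.
    Conversely, suppose that $\mu$ has mean $u\in\mathcal D$, and choose doses of plans $u_n\to u$ in $L^2$ and almost everywhere.
    If $U$ has law $\mu_z$, set
    \[
        U_n=U\min\{1,u_n/u\}+(u_n-u)_+,
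    \]
    where the first term is zero if $u(z)=0$.
    Then $U_n\geq0$ has mean $u_n(z)$, and $\int_X\E|U_n-U|^2dz\to0$.
    The first assertion and another diagonal argument complete the proof.
\end{proof}

For a distribution $\eta$, let $\eta^*$ be its nonincreasing quantile function.
The penalty in $F$ depends only on the histogram:
\begin{equation}
    \label{eq:penalty}
    \min_{y\in\Omega_j}\|u-y\|_{S_j}^2=\Pi_j(H_j(u)),\qquad\Pi_j(\eta):=\int_0^1(\eta^*-D_j)_+^2 .
\end{equation}
Indeed, rearrangement is a contraction in $L^2$, which gives the lower bound.
For equality, write $u=u^*\circ\varrho$ with $\varrho:S_j\to(0,1)$ measure preserving, and take $y=\min\{u,D_j\circ\varrho\}$.
The function $\Pi_j$ is continuous in $W_2$.

We also use Strassen's theorem \cite{strassen}.
Suppose that two distributions on $[0,\infty)$ with finite means satisfy $\int(s-c)_+\,d\eta\leq\int(s-c)_+\,d\eta'$ for all $c\geq0$.
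Then there are random variables $Y\sim\eta$ and $Z\sim\eta'$ with $\E[Z\mid Y]\geq Y$, and equality holds if the means agree.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
    Fix a plan with dose $u$, and fix $y_j\in\Omega_j^c$ for each $j$.
    Replacing $y_j$ by $\min\{(y_j)_+,u\}$ does not increase $|u-y_j|$.
    It also preserves membership in $\Omega_j^c$, since $D_j\geq0$.
    So we may assume $0\leq y_j\leq u$.

    For every $c$ we have
    \[
        \int_0^1(y_j^*-c)_+=\max_v\left(\int_0^vy_j^*-cv\right)\leq\int_0^1(D_j-c)_+ .
    \]
    Let $z$ be uniform on $S_j$.
    Strassen's theorem provides a random variable $Z$ with quantile function $D_j$ and $e(z):=\E[Z\mid z]\geq y_j(z)$.
    With $0/0=0$, put
    \[
        Y=Z\,y_j(z)/e(z),\qquad U=Y+u(z)-y_j(z).
    \]
    Then $U$ is bounded and nonnegative, and $\E[U\mid z]=u(z)$.
    Since $Y\leq Z$, we have $Y^*\leq D_j$, and therefore
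    \[
        \Pi_j(\text{law of }U)\leq\E(U-Y)^2=\|u-y_j\|_{S_j}^2 .
    \]

    Let $\mu_z$ be the conditional law of $U$ on each OAR, and let $\mu_z=\delta_{u(z)}$ elsewhere.
    By Theorem~\ref{thm:realize}, some plans $x^n$ attain $\mu$ in order $2$.
    Their PTV terms converge to those of $u$, and $H_j(Ax^n)$ converges in $W_2$ to the law of $U$.
    Taking the optimal $y_j$ and using \eqref{eq:penalty}, we get $\lim_nF(Ax^n)\leq F^c(u)$.
    Hence $\inf(\mathcal P)\leq\inf(\mathcal C)$, and the reverse inequality follows from $\Omega_j\subset\Omega_j^c$.
\end{proof}

We now turn to the obstruction.
When the directions are porous, or few, the mean squared dose in one range of depths controls that in a larger range.

\begin{lemma}
    \label{lem:doubling}
    Let $\mathcal B\subset\R$ be a finite nonempty set of slopes.
    For $b\in\mathcal B$, let $f_b\geq0$ be bounded and measurable with compact support in $\R$, and set $N(t)=\int\big(\sum_bf_b(y-bt)\big)^2dy$.
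    Then
    \begin{equation}
        \label{eq:doubling}
        \int_{-6}^6N\leq C_*\int_{-2}^2N
    \end{equation}
    in each of the following cases, where $C$ is an absolute constant:
    \begin{enumerate}
        \item $\mathcal B$ is porous with constant $c$, and $C_*=Cc^{-5}$;
        \item $\mathcal B$ is arbitrary, and $C_*=C(1+\log|\mathcal B|)$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Norms and inner products are those of $L^2(\R)$, and sums over pairs are ordered.
    Let $\Gamma_{bb'}(r)=\iint_{|y-y'|\leq r}f_b(y)f_{b'}(y')\,dy\,dy'$.
    A change of variables gives
    \begin{equation}
        \label{eq:crossings}
        \int_{-R}^RN=2R\sum_b\|f_b\|^2+\sum_{b\neq b'}\frac{\Gamma_{bb'}(R|b-b'|)}{|b-b'|}.
    \end{equation}

    \textbf{Case 1.}
    Put $\gamma=1/c$ and $W=\int_{-2}^2N$.
    For $r\in2^{\mathbb Z}$, partition $\mathcal B$ into {\it $r$-clusters} by cutting at every gap longer than $r$.
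    By porosity, an $r$-cluster has diameter at most $\gamma r$.
    Call distinct $r$-clusters {\it siblings} if they lie in the same $2r$-cluster.
    Each cluster has at most $2\gamma$ siblings.
    Any $b\neq b'$ lie in sibling clusters at exactly one scale $r_{bb'}$, and
    \begin{equation}
        \label{eq:scale}
        r_{bb'}<|b-b'|\leq2\gamma r_{bb'} .
    \end{equation}

    Let $P_r$ be convolution with $r^{-1}\mathbf 1_{[0,r]}$, and let $T_r$ be translation by $r$.
    With $\varphi$ the tent function as before,
    \begin{equation}
        \label{eq:tent}
        \langle P_rf_b,T_{kr}P_rf_{b'}\rangle=\frac1r\iint\varphi\left(\frac{y-y'}r-k\right)f_b(y)f_{b'}(y')\,dy\,dy' .
    \end{equation}
    In particular, $e_{bb'}(r):=\langle P_rf_b,P_rf_{b'}\rangle\leq\Gamma_{bb'}(r)/r$.
    Together with \eqref{eq:crossings} and \eqref{eq:scale}, this yields
    \begin{equation}
        \label{eq:near}
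        \sum_{b\neq b'}e_{bb'}(r_{bb'})\leq2\gamma W,\qquad\sum_b\|f_b\|^2+\sum_{b\neq b'}e_{bb'}(2r_{bb'})\leq\gamma W .
    \end{equation}

    For an $r$-cluster $I$, let $w_I=P_r\sum_{b\in I}f_b$ and $o_I=\|w_I-T_rw_I\|$, suppressing the dependence on $r$.
    Since $P_{2r}=(P_r+T_rP_r)/2$, the parallelogram law gives
    \[
        o_I^2=4\sum_{b,b'\in I}\big(e_{bb'}(r)-e_{bb'}(2r)\big).
    \]
    Sum over all clusters and scales.
    The contribution of each pair telescopes, to $e_{bb'}(2r_{bb'})$ if $b\neq b'$ and to $\|f_b\|^2$ if $b=b'$.
    So \eqref{eq:near} gives
    \begin{equation}
        \label{eq:oscillation}
        \sum_r\sum_Io_I^2\leq4\gamma W .
    \end{equation}

    Let $n=\lceil12\gamma\rceil$, and note that $\sum_{|k|\leq n}\varphi(\cdot-k)=1$ on $[-n,n]$.
    For siblings $I,I'$ at scale $r$, \eqref{eq:scale} and \eqref{eq:tent} imply
    \begin{align*}
        \sum_{b\in I,\,b'\in I'}\frac{\Gamma_{bb'}(6|b-b'|)}{|b-b'|}
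        &\leq\sum_{|k|\leq n}\langle w_I,T_{kr}w_{I'}\rangle\\
        &=(2n+1)\langle w_I,w_{I'}\rangle-\sum_{k=1}^n\langle w_I-T_{kr}w_I,\,w_{I'}-T_{kr}w_{I'}\rangle\\
        &\leq(2n+1)\langle w_I,w_{I'}\rangle+n^3o_Io_{I'},
    \end{align*}
    where we used $\|w_I-T_{kr}w_I\|\leq k\,o_I$.
    By \eqref{eq:near} and \eqref{eq:oscillation}, the sum over all siblings and scales is at most $2\gamma(2n+1)W+8\gamma^2n^3W$.
    The diagonal term in \eqref{eq:crossings} with $R=6$ is at most $3W$.
    This proves \eqref{eq:doubling}.

    \textbf{Case 2.}
    Split a set $I\subset\mathcal B$ into two nearly equal halves at a point $b_0\notin I$, and write $f_I=\sum_{b\in I}f_b$.
    Fix $b\in I$ and let $r=|b-b_0|$.
    Any $b'$ in the other half with $|b'-b_0|\leq r$ satisfies $r\leq|b-b'|\leq2r$.
    The terms of \eqref{eq:crossings} for these $b'$ sum to at most $4R\langle f_b,\mathsf Mf_I\rangle$, where $\mathsf M$ is the Hardy--Littlewood maximal operator.
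    Since $\mathsf M$ is bounded on $L^2$, all pairs separated by $b_0$ contribute at most $8R\langle f_I,\mathsf Mf_I\rangle\leq CR\|f_I\|^2$.

    Split recursively, starting with $\mathcal B$.
    There are $\lceil\log_2|\mathcal B|\rceil$ generations, and in each one $\sum_I\|f_I\|^2\leq N(0)$ by nonnegativity.
    Likewise $\sum_b\|f_b\|^2\leq N(0)$.
    Hence $\int_{-R}^RN\leq CR(1+\log|\mathcal B|)N(0)$.
    Apply this with $R=8$ to the profiles $f_b(\cdot-bt_0)$, and integrate over $t_0\in[-2,2]$.
\end{proof}

In the example of Section~\ref{sec:example}, call a ray meeting $X_1$ {\it central} if all of its points with $|z_2|\leq6$ have $|z_1|\leq2\omega$.
The slope $dz_1/dz_2=-\tan\theta$ of such a ray has absolute value at most $\omega/3$.
For a plan $x$, let $\tilde u$ be the dose computed with $a\equiv1$, and let $u_c$ be the part of $\tilde u$ carried by central rays.
Put $X_0=X_1\cap\{|z_2|\leq2\}$.

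\begin{lemma}
    \label{lem:phantom}
    There are $\epsilon_0,c'>0$, independent of $p$, such that $F(Ax)\leq\epsilon_0$ for prescription \eqref{eq:phantom} implies
    \[
        \int_{X_1}u_c^2\geq\frac{c'}p\int_{X_0}u_c^2>0 .
    \]
\end{lemma}

\begin{proof}
    Constants may depend on $m$, $\omega$, and the upper and lower bounds for $a$.
    The doses $u=Ax$ and $\tilde u$ are comparable pointwise.
    Let $E$ be the hottest fraction $p$ of $S_2$ for the dose $u$.
    If $F(u)\leq\epsilon_0$ and $\epsilon_0$ is small, then the PTV term and \eqref{eq:penalty} give
    \[
        \int_{S_3\cup(S_2\setminus E)}\tilde u\leq C\sqrt{\epsilon_0},\qquad\int_{S_1}\tilde u\geq2c_1>0,\qquad\int_{X_0}\tilde u^2\leq C .
    \]
    A noncentral ray that meets $T$ has length at least $\omega$ in $S_3$ and at most $17$ in $T$.
    Therefore
    \[
        \int_T(\tilde u-u_c)\leq\frac{17}\omega\int_{S_3}\tilde u,
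    \]
    and $\int_{X_0}u_c\geq c_1$ for small $\epsilon_0$.
    A central ray is twice as long in $X_1\setminus X_0$ as in $X_0$, so $\int_{X_1\setminus X_0}u_c\geq2c_1$.
    For small $\epsilon_0$, it follows that $\int_Eu_c\geq c_1$.
    The Cauchy--Schwarz inequality gives $\int_{X_1}u_c^2\geq c_1^2/(p|S_2|)$, whereas $0<\int_{X_0}u_c^2\leq C$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:converse} and~\ref{thm:beams}]
    In each slice of $X_1$ with $z_3,\dots,z_m$ fixed, $u_c$ has the form $\sum_bf_b(z_1-bz_2)$.
    This sum vanishes when $|z_1|>2\omega$ and $|z_2|\leq6$.
    Apply Lemma~\ref{lem:doubling} in each slice and integrate.
    By Lemma~\ref{lem:phantom}, any plan with $F(Ax)\leq\epsilon_0$ must have
    \begin{equation}
        \label{eq:obstruction}
        C_*\geq c'/p .
    \end{equation}
    Case 2 of Lemma~\ref{lem:doubling} now proves Theorem~\ref{thm:beams}.

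    Sufficiency in Theorem~\ref{thm:converse} is Theorem~\ref{thm:exact}.
    For necessity, suppose that $\Theta\cap J$ is nonempty and porous for an open interval $J$.
    Rotations about the gantry axis, translations, and dilations preserve the parallel-beam model.
    So we may assume $0\in\Theta\cap J$, $J\subset(-1,1)$, and $X_1\subset X$.
    The compact set $\overline\Theta$ contains no nonzero multiple of $\pi$.
    Hence, for small $\omega$, every admissible central ray has its angle in $J$.
    The map $\theta\mapsto-\tan\theta$ is bi-Lipschitz on $J$, so the slopes of these rays lie in a fixed porous set.
    Case 1 of Lemma~\ref{lem:doubling} then gives a constant $C_*$ independent of the plan and of $p$.
    For $p<c'/C_*$, inequality \eqref{eq:obstruction} fails, and $\inf(\mathcal P)\geq\epsilon_0>0=\inf(\mathcal C)$.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}
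\label{sec:proofs2}

\begin{proof}[Proof of Corollary~\ref{cor:dvh}]
    If the histograms of plans $x^n$ converge in $W_2$, then $Ax^n$ is bounded in $L^2(X)$.
    A subsequence converges weakly to some $u\in\mathcal D$.
    Weak lower semicontinuity of convex integrals gives \eqref{eq:order}, and weak convergence gives equality of the means.

    Conversely, given \eqref{eq:order}, Strassen's theorem on each $S_j$ provides a dose law with mean $u$ whose average over $S_j$ is $\eta_j$.
    Theorem~\ref{thm:realize} attains this law in order $2$, which implies convergence of the histograms in $W_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
    We have $\Pi_j(\eta)=\min\{W_2^2(\eta,\eta')\,:\,(\eta')^*\leq D_j\}$.
    The constraint is a family of linear bounds on the tail probabilities of $\eta'$.
    The function $W_2^2$ is jointly convex, because couplings can be mixed.
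    Hence $\Pi_j$ is convex under mixtures of distributions.

    Suppose that $u,u'\in\mathcal D$ and $F(u')<F(u)$, and let $0<\epsilon<1$.
    The dose law $(1-\epsilon)\delta_u+\epsilon\delta_{u'}$ has its mean in $\mathcal D$, so some plans $x^n$ attain it in order $2$.
    Weak convergence and convergence of second moments give $\|Ax^n-u\|_{L^2}^2\to\epsilon\|u'-u\|_{L^2}^2$.
    The PTV terms are linear in the dose law, so
    \[
        \lim_nF(Ax^n)\leq(1-\epsilon)F(u)+\epsilon F(u')<F(u).
    \]
    Since $\epsilon$ is arbitrary, $u$ is not a local minimizer.
\end{proof}

\end{document}
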